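# Outputs of Gated Recurrent Networks that Obey an Algebraic Law are Asymptotically Periodic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a finite recurrent network can hold a real number indefinitely, when its neurons may keep moving and only the decoded value has to settle. We prove that Elman networks, GRUs and LSTMs cannot. For all real weights, and for deep decoders built from sigmoids, ReLUs, attention and normalization, the output has only finitely many possible limits. More generally, an output that asymptotically obeys a given continuous semialgebraic recurrence must approach one of finitely many periodic orbits. These networks therefore cannot sustain a sinusoid of irrational frequency, or predict a chaotic orbit of a polynomial map with vanishing error. The results assume neither noise nor robustness, and the hidden state may be quasi-periodic or chaotic. We also prove the statement about memory for the standard continuous-time rate network.

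## 1 Introduction

Many tasks require a recurrent network to remember a continuous quantity, such as a position or a heading. The classical mechanism is a *continuous attractor*: a continuum of fixed points, one for each stored value (Seung, 1996). Small threshold-linear networks implement it exactly (Noorman et al., 2024). For sigmoidal networks, constructions and training produce only approximations, whose memory drifts (Jordan et al., 2021; Ságodi et al., 2024).

However, memory does not require fixed points. A readout can remain constant while the neurons behind it vary (Druckmann & Chklovskii, 2012), and oscillations can preserve information without a continuous attractor (Park et al., 2023). Trained networks sometimes find such *dynamic codes* (Ságodi et al., 2024). This leaves a basic question which, to our knowledge, has remained open:

> Can a finite sigmoidal network, with any weights and any internal dynamics, make its output settle at each of a continuum of values?

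An analysis of fixed points cannot answer it. In fact, four tanh neurons suffice to preserve a continuous quantity forever, as the phase difference of two oscillators (Remark 4.3). The issue is whether a network can read such a quantity out.

We show that it cannot. We regard a stored value as an output obeying the law $v_{t+1}=v_t$, and treat all laws $v_{t+1}=g(v_t)$ with $g$ continuous and semialgebraic. A network can sustain only *finitely many periodic orbits* of such a law. Conversely, any finite set of periodic orbits is sustained by some network.

The proof uses the Ax–Schanuel theorem to show that the gates at late times behave as free variables. An output governed by an algebraic law cannot depend on them. We may therefore give one trajectory the late gates of another without changing its output. The forget gates then bring the two outputs together.

Our contributions are the following:

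- We characterize the orbits of semialgebraic maps that sigmoidal recurrent networks can sustain.
- We rule out exact analog memory by dynamic codes, irrational rotations, and asymptotically exact prediction of polynomial chaos.
- By a separate argument, we rule out exact analog memory in continuous-time rate networks.

## 2 Related Work

**Analog Memory.** Jordan et al. (2021) ask whether planar GRUs can have infinitely many fixed points, and report that training did not produce continuous attractors. Ságodi et al. (2024) bound the drift of approximate attractors from above. Druckmann & Chklovskii (2012) obtain constant readouts of varying activity in linear networks. We show that this is impossible for a continuum of values once the neurons are sigmoidal.

**Limits of Recurrent Memory.** Networks that compute robustly or under noise reduce to finite automata (Casey, 1996; Maass & Orponen, 1998). Targets that nonlinear recurrent networks approximate stably have exponentially decaying memory (Wang et al., 2024). These results leave room for noiseless, finely tuned networks, which ours covers.

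**Learning Dynamical Systems.** Recurrent networks are routinely trained to generate sinusoids and chaotic signals (Jaeger & Haas, 2004; Sussillo & Abbott, 2009). Under suitable hypotheses, echo state networks reproduce structurally stable systems up to topological conjugacy (Hart et al., 2020). Our result restricts when such a conjugacy can itself be computed by a network.

**Independence of Neurons.** Linear independence of tanh neurons underlies identifiability (Sussmann, 1992; Vlačić & Bölcskei, 2021). Identifiability, in turn, transfers symmetries from the output of a feedforward network to its hidden units (Shahverdi et al., 2026). We need a transfer of this kind for the time shift, which is nonlinear, and for identities that hold only on a limit set. We obtain the required independence from the theorem of Ax (1971). The comparison of transcendence degree with rational dimension that we use is standard in the theory of exponential fields (Zilber, 2005).

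## 3 Formalism

We first define a class of networks that includes the usual gated architectures. Concrete instances appear in Section 5.

### 3.1 Formulas and Units

**Definition 3.1.** A *formula* is a function on $\mathbb R^n\times\mathbb R_{>0}^m$ obtained from the coordinates and real constants by sums, products, reciprocals and square roots. The last two operations may be applied only to everywhere positive formulas.

Formulas are analytic and algebraic, and their partial derivatives are formulas.

**Definition 3.2.** A *chain of units* is a tuple $y=(y_1,\dots,y_m)$ of functions on $\mathbb R^n$ such that $y_i=e^{a_i}$, where the pre-activation $a_i(h)$ is a formula in $h,y_1(h),\dots,y_{i-1}(h)$.

For example, $\tanh a=(y-1)/(y+1)$ with $y=e^{2a}$.

### 3.2 Networks and Decoders

**Definition 3.3.** A *sigmoidal network* consists of a compact semialgebraic set $X\subset\mathbb R^n$, a chain of units $y$, and an update map
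$$F(h)=J(y(h))\,h+b(y(h)),\tag{1}$$
such that:

- the entries of the matrix $J$ and the vector $b$ are formulas in $y$ alone,
- $F(X)\subseteq X$,
- $\|J(y(h))\|\le\kappa<1$ on $X$, for some operator norm.

The matrix $J$ describes the leak or the forget gates. The last condition does not make $F$ a contraction, since feedback through the units is unrestricted. Every iterate $F^q$ is again a sigmoidal network, with units $y,y\circ F,\dots,y\circ F^{q-1}$.

**Definition 3.4.** A *smooth decoder* is a map $h\mapsto\Psi(h,y(h))\in\mathbb R^k$, where $y$ is any chain of units and the entries of $\Psi$ are formulas. A *decoder* is a continuous map $u\colon X\to\mathbb R^k$ that agrees at each point with one of finitely many smooth decoders, called its *branches*.

A *law* is a continuous semialgebraic map $g\colon\mathbb R^k\to\mathbb R^k$. Linear maps, polynomial maps and ReLU networks are laws.

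## 4 Main Result

**Theorem 4.1.** *Let $F$ be a sigmoidal network, $u$ a decoder, and $g$ a law. There is a finite set $E$ of periodic points of $g$ with the following property. Suppose that a sequence $h_t\in X$ satisfies, as $t\to\infty$:*

- $h_{t+1}-F(h_t)\to0$,
- $u(h_{t+1})-g(u(h_t))\to0$.

*Then $u(h_t)-g^t(e)\to0$ for some $e\in E$.*

The proof is in Appendix A. The first hypothesis holds for every trajectory, and also allows vanishing perturbations.

**Remark 4.2.** The conclusion is optimal. Let $E$ be any finite union of periodic orbits of $g$, and let $P$ be the matrix of the permutation $g|_E$. Choose $c>0$ with $c=\tanh 2c$. The network $h\mapsto\tanh(2Ph)$ permutes the scaled basis vectors $c\mathbf 1_e$, and the linear decoder $c\mathbf 1_e\mapsto e$ reproduces $E$.

**Remark 4.3.** The theorem fails for arbitrary continuous decoders, because of phase codes as in Park et al. (2023). Let $R_\theta$ be a planar rotation, with $\theta\in[0.9,1.1]$. The map $h\mapsto\tanh((1+\mu)R_\theta h)$ has a supercritical Neimark–Sacker bifurcation at $\mu=0$, with cubic coefficient $-1/4$. For small $\mu>0$, it has an invariant circle whose rotation number is continuous in $\theta$ and close to $\theta/2\pi$, hence irrational for some $\theta$.

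Poincaré's semiconjugacy then gives a continuous phase $\vartheta$ that advances by a constant at each step. For two copies of the network, $\cos(\vartheta(h)-\vartheta(h'))$ is conserved on an invariant torus, where it takes every value in $[-1,1]$. It extends continuously to the whole state space.

In continuous time, we prove the following statement about memory.

**Theorem 4.4.** *Consider $\dot x=-Dx+W\tanh x+b$, where $D$ is a positive diagonal matrix and $W,b$ are arbitrary. Let $u$ be a continuous function that agrees at each point with one of finitely many polynomials. Over all trajectories along which $u(\tanh x(t))$ converges, its limit takes only finitely many values.*

The proof is in Appendix B.

**Remark 4.5.** A separate argument is necessary, because the literal continuous-time analogue of Theorem 4.1 is false. The system
$$\dot h_1=-h_1\operatorname{sech}^2h_2+\tanh h_1+\sinh h_2,\qquad \dot h_2=-h_2\operatorname{sech}^2h_1+\tanh h_2-\sinh h_1$$
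has strictly positive gated leaks. Yet it is Hamiltonian, and conserves the proper function $h_2\tanh h_1-h_1\tanh h_2+\cosh h_1+\cosh h_2$.

## 5 Examples

### 5.1 Architectures

We take the input to be constant, as in the delay period of a memory task. Periodic inputs are covered by composing the updates over one period.

**Elman and echo state networks.** The update $h'=(1-\alpha)h+\alpha\tanh(Wh+b)$, with $0<\alpha\le1$, has the form (1) with $J=(1-\alpha)I$ and $X=[-1,1]^n$.

**GRUs.** Here $h'=z\odot h+(1-z)\odot\tanh(U(r\odot h)+b)$. Each gate and each tanh contributes one unit. We have $J=\operatorname{diag}(z)$, whose entries stay away from $1$ on $X=[-1,1]^n$.

**LSTMs.** Here $c'=f\odot c+i\odot\tilde c$ and $h'=o\odot\tanh c'$. Since $c'$ is a formula in the state and the earlier units, the entries of $e^{2c'}$ are units. Thus $J=\operatorname{diag}(f,0)$. For $\|h\|_\infty\le1$ we have $f\le\kappa<1$, and the bound $\|c\|_\infty\le B$ is preserved whenever $B\ge1/(1-\kappa)$. Stacks of these architectures are covered as well, with block-diagonal $J$.

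**Decoders.** Smooth decoders include feedforward networks of any depth built from tanh, sigmoid, SiLU, products, softmax attention, and layer normalization with $\varepsilon>0$. Adding ReLU, ELU or max-pooling gives a decoder with one branch per activation pattern.

### 5.2 Tasks

**Memory.** Taking $g=\mathrm{id}$ answers the question of the introduction. For smooth decoders, the failure is visible within a bounded time.

**Corollary 5.1.** *For every sigmoidal network and decoder, there is a finite set $E$ containing the limit of every convergent output sequence. If the decoder is smooth, there are also $N,C,\alpha>0$ such that, for all $h\in X$,*
$$\operatorname{dist}(u(h),E)\le C\max_{t\le N}\|u(F^th)-u(h)\|^{\alpha}.$$

*Proof.* The first claim is Theorem 4.1, and we may take $E$ nonempty. The sets $\{h: u(F^th)=u(h)\text{ for all }t\le N\}$ stabilize in $N$, by fact (F2) of Appendix A. For large $N$, the left side therefore vanishes wherever the right side does. Both sides are continuous and subanalytic on $X$, so the Łojasiewicz inequality applies (Bierstone & Milman, 1988). ∎

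**Oscillations.** Suppose that a scalar output satisfies $u(h_t)-A\cos(\omega t+\theta)\to0$ along a trajectory, with $A\neq0$. Apply Theorem 4.1 to the decoder $(u,u\circ F)$ and the law $(v,v')\mapsto(v',2v'\cos\omega-v)$. The sinusoid has finitely many limit points, so $\omega/\pi$ is rational. No choice of real weights produces an irrational frequency, even from a single initial state.

**Forecasting.** Drive a network from Section 5.1 with a bounded orbit $x_{t+1}=g(x_t)$, so that $h_{t+1}=F(h_t;x_t)$. Let a smooth decoder of the hidden output predict the next input, and suppose that $u(h_t)-x_t\to0$. Inputs enter only through the units, so the closed loop $h\mapsto F(h;u(h))$ is a sigmoidal network. The sequence $h_t$ satisfies both hypotheses of Theorem 4.1 for it. Hence $x_t$ is asymptotically periodic. On a chaotic orbit of the logistic or Hénon map, the one-step prediction error therefore cannot tend to zero.

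## 6 Conclusions, Limitations, and Future Work

We have shown that sigmoidal recurrent networks sustain only finitely many periodic orbits of any semialgebraic law. In particular, time-varying activity does not give them an exactly readable analog memory.

The results concern exact asymptotic behavior. They are compatible with very accurate approximations, and our constants are not explicit. Our decoders exclude the logarithm and the error function, and hence softplus and exact GELU. In continuous time, we treat only ungated networks with piecewise polynomial decoders. Whether the continuous-time GRU admits an exact dynamic code remains open.

## A Proof of the Main Result

### A.1 Tools

We use four standard facts.

**(F1) Ax–Schanuel** (Ax, 1971). Let $a_1,\dots,a_r$, with $r\ge1$, be analytic functions on a connected open subset of $\mathbb R^d$. If they are linearly independent over $\mathbb Q$ modulo constants, then the $a_i$ and $e^{a_i}$ together have transcendence degree at least $r+1$ over the constants.

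**(F2) Analytic sets.** Call a subset of $X$ *closed* if it is the common zero set in $X$ of a family of analytic functions on $\mathbb R^n$. Descending chains of closed sets stabilize, because analytic germs along a compact box form a Noetherian ring (Frisch, 1967). Hence a closed set has finitely many irreducible components. It is also compact and semianalytic, so it is a finite union of connected analytic manifolds (Bierstone & Milman, 1988).

In this appendix, *closure*, *dense* and *irreducible* refer to this topology. The map $F$ is continuous for it.

**(F3) Derivations.** Let $K_0\subseteq K$ be fields of characteristic zero, and take a family in $K$ that is algebraically independent over $K_0$. For each member, there is a derivation of $K$ that sends it to $1$ and kills the other members and every element algebraic over $K_0$. Derivations that kill $\mathbb R$ obey the chain rule for formulas.

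**(F4) Dimension** (Bochnak et al., 1998). The image of a semialgebraic map $\mathbb R^k\to\mathbb R^{k+1}$ lies in the zero set of a nonzero polynomial.

### A.2 Outputs on an Irreducible Set

**Proposition A.1.** *Let $F$ be a sigmoidal network and $\varphi$ a scalar smooth decoder. Let $Z\subseteq X$ be closed and irreducible. Suppose that:*

- *$F(Z)\subseteq Z$, and $Z^\circ=\bigcap_tF^t(Z)$ is dense in $Z$,*
- *the functions $\varphi,\varphi\circ F,\varphi\circ F^2,\dots$ on $Z$ are algebraically dependent over $\mathbb R$.*

*Then $\varphi$ is constant on $Z$.*

*Proof.* Append the units of $\varphi$ to those of $F$, and write $\varphi=\Psi(h,y)$. Let $\mathcal R$ be the ring of restrictions to $Z$ of analytic functions on $\mathbb R^n$. It is a domain, and we denote its fraction field by $K$.

By irreducibility, one of the manifolds in (F2) is dense in $Z$. So $\mathcal R$ embeds in the analytic functions on a connected chart of that manifold, and (F1) applies in $\mathcal R$. Since $F(Z)$ is dense, the shift $\sigma\psi=\psi\circ F$ is injective on $\mathcal R$ and extends to $K$.

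Let $A\subseteq\mathcal R$ be the $\mathbb Q$-span of $\mathbb R$ and all shifted pre-activations $\sigma^ta_i$. Then $A/\mathbb R$ is a finitely generated module over the principal ideal domain $\mathbb Q[\sigma]$. Splitting it into its torsion and a free part gives
$$A=T\oplus\bigoplus_{t\ge0}\bigoplus_{j=1}^f\mathbb Q\,\sigma^tw_j,\tag{2}$$
where $\mathbb R\subseteq T$, $\sigma T\subseteq T$, and $\dim_{\mathbb Q}T/\mathbb R<\infty$. Rescale the $w_j$ so that every $a_i$ has integer coefficients on the $\sigma^tw_j$. Put $\xi_t=(e^{\sigma^tw_j})_{j\le f}$.

**Step 1: late units are independent.** We claim that for every finite $S\subset K$ there is an $s$ such that the entries of $\xi_s,\xi_{s+1},\dots$ are algebraically independent over $\mathbb R(S,\xi_0,\dots,\xi_{s-1})$.

Let $A_t$ be the $\mathbb Q$-span of $\mathbb R$ and the $\sigma^ra_i$ with $r<t$. Its elements are formulas in $h,y,\dots,\sigma^{t-1}y$, so they are algebraic over $\mathbb R(h,e^{A_t})$. Since $h$ has $n$ entries, (F1) gives
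$$\operatorname{trdeg}_{\mathbb R}\mathbb R(e^{A_t})\ge\dim_{\mathbb Q}(A_t/\mathbb R)-n.$$

Any $N$ of the functions $\sigma^rw_j$ extend to a basis of some $A_t/\mathbb R$. Their exponentials thus have transcendence degree at least $N-n$ over $\mathbb R$, and at least $N-n-|S|$ over $\mathbb R(S)$. List the entries of $\xi_0,\xi_1,\dots$ in order. At most $n+|S|$ of them are algebraic over $\mathbb R(S)$ and their predecessors. Choosing $s$ beyond these proves the claim.

**Step 2: $T=\mathbb R$.** Suppose not. By (F1), some $\tau_*\in T$ is transcendental over $\mathbb R(e^T)$. Apply Step 1 with $S$ consisting of $\tau_*$ and the exponentials of a basis of $T/\mathbb R$. Then $\tau_*$ remains transcendental over $\mathbb R(e^T,\xi_s,\xi_{s+1},\dots)$.

By (F3), there is a derivation $\delta$ that kills this field and satisfies $\delta\tau_*\ne0$. By (2), it kills $\sigma^ty$ for $t\ge s$. Applying it to (1) gives
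$$\delta\sigma^{t+1}h=(\sigma^tJ)\,\delta\sigma^th\qquad(t\ge s).$$

Let $\tau$ be a column vector forming a basis of the real span of $T$. Then $\sigma\tau=M\tau$ for a real matrix $M$. Multiplying $\delta$ by a common denominator, we may assume that $\delta\tau$ and $\delta\sigma^sh$ have entries in $\mathcal R$. Write $\tau$ as a formula in $h$ and finitely many shifts of $y$, and let $\partial_h\tau$ be its partial Jacobian in $h$. For $t\ge s$, the chain rule gives
$$M^t\,\delta\tau=\delta\sigma^t\tau=(\sigma^t\partial_h\tau)(\sigma^{t-1}J)\cdots(\sigma^sJ)\,\delta\sigma^sh.$$
At every point of $Z$, the right side is $O(\kappa^t)$. Since $\delta\tau$ is nonzero at some point, $M$ has an eigenvalue $\lambda$ with $|\lambda|<1$.

A corresponding left eigenvector gives a nonzero complex combination $\psi$ of the entries of $\tau$ with $\psi\circ F=\lambda\psi$. On $Z^\circ$ we have $|\psi|\le|\lambda|^t\max_Z|\psi|$ for every $t$. So $\psi$ vanishes on $Z^\circ$, and hence on $Z$, a contradiction.

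**Step 3: the output does not depend on late units.** Since $T=\mathbb R$, there are $d\ge0$ and a tuple $\mu$ of Laurent monomials with positive coefficients such that $\sigma^ty=\mu(\xi_t,\dots,\xi_{t+d})$ for all $t$. For independent positive variables $\zeta_0,\zeta_1,\dots$, put $\mu_t=\mu(\zeta_t,\dots,\zeta_{t+d})$ and define the formulas
$$H_0=h,\qquad H_{t+1}=J(\mu_t)H_t+b(\mu_t),\qquad\Psi_t(h,\zeta)=\Psi(H_t,\mu_t).$$
By construction,
$$\sigma^t\varphi=\Psi_t(h,\xi)\quad\text{in }\mathcal R.\tag{3}$$

Let $r$ be minimal such that $\varphi,\dots,\sigma^r\varphi$ are algebraically dependent. Applying $\sigma$ repeatedly shows that every $\sigma^t\varphi$ is algebraic over $\mathbb R(\varphi,\dots,\sigma^{r-1}\varphi)$. Use Step 1 with $S$ consisting of these $r$ functions and the entries of $h$, and let $s$ be the resulting index.

By (F3), each entry of $\xi_{\ge s}$ has a derivation that sends it to $1$ and kills $h$, all $\sigma^t\varphi$, and all other entries of $\xi$. Apply these derivations repeatedly to (3). It follows that every partial derivative of $\Psi_t$ of positive order in the variables $\zeta_{\ge s}$ vanishes at $(p,\xi(p))$, for every $p\in Z$. Since $\Psi_t$ is analytic and the positive orthant is connected,
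$$\varphi(F^tp)=\Psi_t\big(p,\xi_{<s}(p),\zeta_{\ge s}\big)\quad\text{for all positive }\zeta_{\ge s}.\tag{4}$$

**Step 4: exchanging the gates.** Given $p,p'\in Z$, substitute $\zeta_{\ge s}=\xi_{\ge s}(p')$ in (4). For $t\ge s$ we then have $\mu_t=y(F^tp')$, so
$$H_{t+1}-F^{t+1}p'=J(y(F^tp'))\,(H_t-F^tp').$$
The state $H_s$ is a continuous function of $(p,p')$, so it is bounded on $Z\times Z$. Thus $\|H_t-F^tp'\|=O(\kappa^t)$ uniformly. Since $\Psi$ is Lipschitz on compact sets, (4) yields
$$\sup_{p,p'\in Z}|\varphi(F^tp)-\varphi(F^tp')|=O(\kappa^t).$$
Hence $\varphi$ is constant on $Z^\circ$, and therefore on $Z$. ∎

### A.3 Proof of Theorem 4.1

A *history* is a sequence $(p_t)_{t\le0}$ in $X$ such that $p_{t+1}=F(p_t)$ and $u(p_{t+1})=g(u(p_t))$ for $t<0$. Its *values* are the vectors $u(p_t)$. To *truncate* a history is to delete finitely many of its latest points and re-index.

We will use the following observation. If a value occurs infinitely often in a history, then it is periodic under $g$. Its cycle is then exactly the set of values of the history, and of each truncation.

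Let $E$ be the set of values of all histories. We first prove that $E$ is finite.

**A minimal counterexample.** Call a family of histories *bad* if it has infinitely many values in total. Suppose that a bad family exists. By (F2), choose one for which the closure $Y$ of its set of points is minimal.

Truncating its histories, by amounts that may depend on the history, leaves the family bad. Indeed, if the truncated family had finitely many values, the observation would show that the deleted points contribute no new ones. By minimality, every such truncation has closure $Y$.

Truncating by one step shows that $F(Y)$ is a dense subset of $Y$. Hence $Z\mapsto\overline{F(Z)}$ permutes the irreducible components of $Y$. Choose $q\ge1$ such that $F^q(Z)\subseteq Z$ for every component $Z$.

Fix a component $Z$. If a point $p_t$ of the family lies in $Z$ and in no other component, then $p_{t-jq}\in Z$ for all $j\ge0$. Such points are dense in $Z$. So the first hypothesis of Proposition A.1 holds for $F^q$ and $Z$.

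**Removing constant branches.** Let $C$ be the finite set of constants to which branches of $u$ restrict on $Z$. Discard the histories in which some element of $C$ occurs infinitely often. By the observation, these have finitely many values in total. Truncate the remaining histories so that no element of $C$ occurs. The resulting family is still bad, so it has closure $Y$, as do its truncations.

**An algebraic relation.** Let $B$ be the number of branches. The points $p=p_t\in Z$ of the new family with $t\le-kBq$ are dense in $Z$. For each such $p$, consider the $kB+1$ points $p,F^qp,\dots,F^{kBq}p$, all of which lie in $Z$. At $k+1$ of the corresponding times $t_0<\dots<t_k$, the decoder agrees with the same branch $\varphi$. This branch is not constant on $Z$, since the values avoid $C$.

By (F4), for each coordinate $j$ there is a nonzero polynomial $Q_j$, depending only on $j$ and these times, that vanishes at $(g^{t_0}(v)_j,\dots,g^{t_k}(v)_j)$ for all $v\in\mathbb R^k$. Therefore
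$$Q_j\big(\varphi_j(F^{t_0}p),\dots,\varphi_j(F^{t_k}p)\big)=0\qquad(j=1,\dots,k).\tag{5}$$

There are finitely many choices of branch and times, and each makes (5) a closed condition on $p$. Since $Z$ is irreducible, one of these conditions holds on all of $Z$. Proposition A.1, applied to $F^q$, shows that every $\varphi_j$ is constant on $Z$. This contradicts the choice of $\varphi$.

Thus $E$ is finite. By the observation, it is a union of cycles of $g$.

**Passing to the limit.** Let $h_t$ be as in the theorem, and let $\Omega$ be its set of Euclidean limit points. Compactness and the first hypothesis give $F(\Omega)=\Omega$. The second hypothesis gives $u\circ F=g\circ u$ on $\Omega$. Every point of $\Omega$ therefore ends a history, and $u(\Omega)\subseteq E$.

Choose $e_t\in E$ with $u(h_t)-e_t\to0$. Since $E$ is finite and $g$ is continuous, $e_{t+1}=g(e_t)$ for large $t$. As $g$ permutes $E$, there is an $e\in E$ with $e_t=g^t(e)$ for all large $t$. ∎

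## B Continuous Time

Fix a real solution $x(t)$ of $\dot x=-Dx+W\tanh x+b$. Put $z=e^{2x}\in\mathbb T=(\mathbb C^\times)^n$. Let $L$ be the space of complex row vectors $\ell$ for which the function $\ell x$ is algebraic over $\mathbb C(z)$. In this appendix, closures are complex Zariski closures.

**Lemma B.1.** *The closure $Y$ of the curve $z(t)$ is a coset of a subtorus. Moreover, $LD=L$, and $\ell x(t)$ is constant for every $\ell\in L$.*

*Proof.* We combine a stabilizer argument, as in proofs of Ax–Lindemann theorems, with a rescaling of time.

Let $V\subseteq\mathbb C^n\times\mathbb T$ be the closure of the curve $(x(t),z(t))$. It is irreducible. Consider the rational vector field
$$\dot x=-Dx+W\frac{z-1}{z+1}+b,\qquad\dot z_j=2z_j\dot x_j,$$
where the fraction is taken entrywise. It acts as $d/dt$ on the curve, so it preserves the ideal of $V$ away from the poles $z_j=-1$. Complex integral curves that start in $V$ therefore stay in $V$.

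Let $V_0\subseteq L^*\times\mathbb T$ be the closure of the image of $V$ under $(x,z)\mapsto((\ell x)_{\ell\in L},z)$. By the definition of $L$, the projection $V_0\to Y$ is generically finite. Let $H$ be the identity component of the stabilizer of $V_0$ in $\mathbb T$. Let $\Gamma\subseteq\mathbb Z^n$ be the lattice of characters that are trivial on $H$.

Splitting $\mathbb T\cong H\times\mathbb T/H$ gives $V_0\cong H\times V_1$ and $Y\cong H\times Y_1$. The map $V_1\to Y_1$ is generically finite, and no nontrivial subtorus of $\mathbb T/H$ preserves $V_1$. Put $\Lambda=L+\operatorname{span}_{\mathbb C}\Gamma$. We claim that
$$\Lambda D\subseteq L.\tag{6}$$

This claim implies the lemma. Since $D$ is invertible and $L\subseteq\Lambda$, it gives $\Lambda=L=LD$. Each function $\gamma x$ with $\gamma\in\Gamma$ is then algebraic over $\mathbb C(Y_1)=\mathbb C(e^{2\gamma x}:\gamma\in\Gamma)$. By (F1), all these functions are constant. So $Y_1$ is a point, and hence so is $V_1$.

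**Large initial conditions.** Suppose that $\ell_*D\notin L$ for some $\ell_*\in\Lambda$. Then $\ell_*Dx$ is transcendental over $\mathbb C(V_0)$. By Chevalley's theorem, it is unbounded on the fiber of $V$ over a generic point $(c,z^0)\in V_0$. We may assume that all $z_j^0\ne-1$, and that the corresponding fiber of $V_1\to Y_1$ is finite. Choose points $(x^\nu,z^0)\in V$ over $(c,z^0)$ with $|\ell_*Dx^\nu|\to\infty$.

For a basis $(\ell_i)$ of $\Lambda$, set
$$\rho_\nu=\max_{i,\ 1\le k\le n}|\ell_iD^kx^\nu|^{1/k}\longrightarrow\infty.$$
By Cayley–Hamilton, $e^{-Dt}-I=\sum_{k=1}^n\big((-t)^k/k!+O(t^{n+1})\big)D^k$. Along a subsequence, we therefore have
$$\ell\,(e^{-D\zeta/\rho_\nu}-I)\,x^\nu\longrightarrow P_\ell(\zeta)\qquad(\ell\in\Lambda).$$
The $P_\ell$ are polynomials that depend linearly on $\ell$, vanish at $0$, and are not all zero.

**Avoiding the poles.** Write $z^0=e^{2\beta}$. The integral curve through $(x^\nu,z^0)$ is $(x^\nu+w,z^0e^{2w})$, where
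$$w(t)=(e^{-Dt}-I)x^\nu+\int_0^te^{-D(t-t')}\big(W\tanh(\beta+w(t'))+b\big)\,dt'.\tag{7}$$
Pass to a subsequence such that, for each $j$, either $x_j^\nu=0$ for all $\nu$, or $x_j^\nu/|x_j^\nu|$ converges to some $\omega_j$.

The poles of $\tanh(\beta_j+\cdot)$ form a discrete subset of a vertical line and do not include $0$. Choose $\theta$ so that each ray $-e^{i\theta}\omega_j\mathbb R_{\ge0}$ is non-vertical and misses these poles. This excludes only countably many $\theta$. A thin closed sector around the ray has positive distance from the poles. Hence $\tanh(\beta_j+\cdot)$ is bounded on an $\eta$-neighborhood of the sector, for some $\eta>0$. If $x_j^\nu=0$, use $\{0\}$ in place of the sector.

For large $\nu$ and $t$ on the segment $[0,e^{i\theta}/\rho_\nu]$, each coordinate of the first term of (7) lies in its sector. As long as $w$ remains in the $\eta$-neighborhoods, the integral is $O(1/\rho_\nu)$, which is less than $\eta/2$. So the solution exists on the whole segment, and this estimate holds throughout.

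Projecting to $V_1$ and letting $\nu\to\infty$, we obtain
$$\Big((c_\ell+P_\ell(\zeta))_{\ell\in L},\ \big((z^0)^\gamma e^{2P_\gamma(\zeta)}\big)_{\gamma\in\Gamma}\Big)\in V_1\tag{8}$$
for $\zeta\in[0,e^{i\theta}]$, and hence for all $\zeta\in\mathbb C$.

**A larger stabilizer.** Some $P_\gamma$ is nonzero, since otherwise (8) would be a nonconstant curve in a finite fiber. The saturated sublattice $\{\gamma\in\Gamma:P_\gamma=0\}$ therefore cuts out a nontrivial subtorus $S\subseteq\mathbb T/H$.

Substitute (8) into an equation of $V_1$, and group its terms by $P_\gamma$. Exponentials of distinct polynomials vanishing at $0$ are linearly independent over $\mathbb C[\zeta]$, so each group vanishes. The characters within a group agree on $S$. Setting $\zeta=0$ thus shows that the $S$-orbit of the image of $(c,z^0)$ lies in $V_1$.

Consequently, the closed sets $\{p\in V_1:Sp\subseteq V_1\}$, indexed by the countably many nontrivial subtori $S$, cover a dense open subset of $V_1$. Since $V_1$ is an irreducible complex variety, one of them equals $V_1$. This contradicts the choice of $H$ and proves (6). ∎

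*Proof of Theorem 4.4.* For $N\subseteq\{1,\dots,n\}$, let $W^N$ be $W$ with the columns in $N$ set to zero. Let $E_*$ be the set of fixed points of the $2^n$ maps
$$x\mapsto D^{-1}(W^N\tanh x+b).$$
Each map is a sigmoidal network with $J=0$, on a box containing its range. So $E_*$ is finite, by Theorem 4.1 with $u=g=\mathrm{id}$.

Let $v$ be a limit of the output. Forward trajectories are bounded, so the $\omega$-limit set contains a solution $x(t)$ whose output is identically $v$. By analyticity, some polynomial branch $P$ of $u$ satisfies $P(\tanh x(t))\equiv v$. It suffices to show that $v=P(\tanh x^*)$ for some $x^*\in E_*$.

Apply Lemma B.1 to this solution, and let
$$\mathcal A=\{x'\in\mathbb R^n:\gamma x'=\gamma x(0)\text{ for all }\gamma\in\Gamma\}.$$
This affine space contains the solution, and $e^{2\mathcal A}\subseteq Y$. Hence any polynomial in $\tanh x$ that is constant on the solution is constant on $\mathcal A$.

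Let $N$ be the set of indices $j$ for which $x_j(t)$ is nonconstant. Then
$$x^*=D^{-1}(W^N\tanh x(t)+b)$$
does not depend on $t$. Given $\ell\in L$, put $\ell'=\ell D^{-1}\in L$. Since $\ell'\dot x=0$,
$$\ell x=\ell'(W\tanh x+b).$$
The left side is constant on the solution, so the right side takes that same constant value on all of $\mathcal A$.

Choose a line in $\mathcal A$ along which exactly the coordinates in $N$ vary. Average the limits of the right side at the two ends of this line. The terms with indices in $N$ tend to opposite values and cancel. We obtain $\ell x(t)=\ell x^*$ for every $\ell\in L$.

Taking $\ell$ to be a coordinate outside $N$ gives $x_j^*=x_j(t)$ for $j\notin N$, so $x^*\in E_*$. Taking $\ell\in\Gamma$ gives $x^*\in\mathcal A$. Therefore $v=P(\tanh x^*)$. ∎
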